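# THE RADEMACHER COMPLEXITY OF DEEP CONVOLUTIONAL NETWORKS IS GOVERNED BY FILTER OVERLAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Designing a convolutional network means choosing its depth, filter sizes and strides, and one would like to know what each choice costs in generalization. We study the empirical Rademacher complexity of convolutional ReLU networks whose kernels have a bounded product of Frobenius norms. We prove an upper bound that depends on the architecture only through the overlap of neighbouring filters. It has no separate factor for the depth, the number of channels or the size of the feature maps. When every stride divides the corresponding filter size, we determine the worst-case complexity in closed form, up to universal constants. For locally connected networks, the bound is tight within a factor of 4 for every architecture.

## 1 INTRODUCTION

Convolutional neural networks (CNNs) often have more parameters than training samples, so their generalization is commonly studied through the norms of their weights. The usual tool is the empirical Rademacher complexity (ERC) (Bartlett & Mendelson, 2002). To guide the choice of an architecture, a bound on the ERC should contain only those architectural factors that are really present.

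Neyshabur et al. (2015) bounded the ERC of an $L$-layer network by the product of the Frobenius norms of its layers, with a factor $2^L$. Sokolić et al. (2016) stated a version for CNNs in terms of the kernels, and observed that the exponential factor is at odds with the success of very deep networks. For fully connected networks, Golowich et al. (2018) reduced this factor to $\sqrt L$; refinements are due to Barron & Klusowski (2019), Theisen et al. (2019) and Sellke (2023). Closest to the present work, Galanti et al. (2023) carried the $\sqrt L$ bound over to convolutional and other sparse networks. Filter overlap appears in the bounds of Vardi et al. (2022) for one hidden layer, and of Li et al. (2018) for orthogonal filters, where it is multiplied by a parameter count. For bounds on different classes, defined with operator norms, see Long & Sedghi (2020), Ledent et al. (2021) and Shamir (2026).

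This paper makes two contributions:

- We remove the exponential depth factor and the size of the last feature map from the bound of Sokolić et al. (2016), and replace each filter size $a_l$ by the overlap $\lceil a_l/s_l\rceil$, where $s_l$ is the stride. No polynomial or logarithmic factor is introduced in exchange.
- We give matching lower bounds for all locally connected networks, and for all CNNs whose strides divide their filter sizes. If $s_l\le a_l$ and divisibility fails in $D$ layers, we determine the worst-case ERC within a factor $\mathcal O(\sqrt{1+D})$, whatever the depth.

### 1.1 BACKGROUND

A network computes $g(\mathbf x)=\mathbf v^Tf^L(\mathbf x)$ for $\mathbf x\in\mathbb R^N$. Layer $l$ has a set $P_l$ of $n_l$ positions and has $k_l$ channels, with $n_0=N$, $k_0=1$ and $f^0(\mathbf x)=\mathbf x$. Its kernel $\mathbf K_l\in\mathbb R^{a_lk_{l-1}\times k_l}$ has $a_l$ taps, and tap $t$ at position $p$ reads position $q_l(p,t)\in P_{l-1}$:

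$$f^l(\mathbf x)_{p,c}=\Big[\sum_{t=0}^{a_l-1}\sum_{c'=1}^{k_{l-1}}\mathbf K_l(t,c',c)\,f^{l-1}(\mathbf x)_{q_l(p,t),c'}\Big]_+,\qquad l=1,\dots,L. \tag{1}$$

We call the architecture *standard* if $P_l=\{0,\dots,n_l-1\}$, $q_l(p,t)=s_lp+t$ and $n_l=\lfloor (n_{l-1}-a_l)/s_l\rfloor+1$. This is the setting of Sokolić et al. (2016), where $n_L$ is written $M_L/k_L$. In a *general* architecture the maps $q_l$ are arbitrary and may be undefined at some pairs $(p,t)$, which are then omitted from all sums. This covers images, colour channels (counted as input positions), dilation, padding and fully connected layers.

A *path* starts at a position in $P_L$ and follows one tap in each layer down to an input position. Let $\pi_j$ be the number of paths that end at $j\in P_0$, and let $\Pi=\max_j\pi_j$. We assume that at least one path exists.

For a sample $\mathbf x_1,\dots,\mathbf x_m$ and $\xi$ uniform on $\{\pm1\}^m$, the ERC of a class $\mathcal G$ is

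$$\hat R_m(\mathcal G)=\frac1m\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^m\xi_ig(\mathbf x_i)\Big|. \tag{2}$$

We write $R_m^*(\mathcal G)$ for its supremum over samples with $\|\mathbf x_i\|_2\le1$. The norm of input position $j$ across the sample is $r_j=(\sum_i x_{ij}^2)^{1/2}$, and $\mathbf r=(r_j)_{j\in P_0}$.

## 2 OVERLAP BASED BOUND

We begin with the result that we improve. For a fixed architecture, it concerns the class

$$\mathcal G^C_{L,K}=\Big\{g:\ \|\mathbf v\|_2=1,\ \prod_{l=1}^L\|\mathbf K_l\|_F\le K\Big\}. \tag{3}$$

**Theorem 1** (Theorem 2 in Sokolić et al. (2016))**.** *For a standard architecture,*

$$\hat R_m(\mathcal G^C_{L,K})\le\frac1{\sqrt m}\,2^{L+\frac12}K\sqrt{n_L}\,\prod_{l=1}^L\sqrt{a_l}\ \max_i\|\mathbf x_i\|_2. \tag{4}$$

Our bound also holds for locally connected networks, in which each position $p$ in (1) has its own kernel $\mathbf K_{l,p}$:

$$\mathcal G^{LC}_{L,K}=\Big\{g:\ \|\mathbf v\|_2=1,\ \prod_{l=1}^L\max_{p\in P_l}\|\mathbf K_{l,p}\|_F\le K\Big\}\supseteq\mathcal G^C_{L,K}. \tag{5}$$

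**Theorem 2.** *For every general architecture and every sample,*

$$\hat R_m(\mathcal G^C_{L,K})\le\hat R_m(\mathcal G^{LC}_{L,K})\le\frac{2^{\frac32}K}{m}\Big(\sum_j\pi_jr_j^2\Big)^{1/2}. \tag{6}$$

*In particular, for a standard architecture,*

$$\hat R_m(\mathcal G^C_{L,K})\le\frac1{\sqrt m}\,2^{\frac32}K\prod_{l=1}^L\sqrt{\lceil a_l/s_l\rceil}\ \max_i\|\mathbf x_i\|_2. \tag{7}$$

*Conversely, for every architecture and every $\mathbf r\ge0$, there is a sample with these $r_j$ on which $\hat R_m(\mathcal G^{LC}_{L,K})$ is at least one quarter of the right-hand side of* (6).

All proofs are in the appendix. Theorem 2 compares with earlier bounds as follows:

- The bound (7) is never larger than (4). It is smaller by the factor $2^{L-1}\sqrt{n_L}\prod_l\sqrt{a_l/\lceil a_l/s_l\rceil}$.
- In our notation, the bound of Galanti et al. (2023) is
$$\frac Km\Big(1+\sqrt{2(L+1)\log(2a)}\Big)\Big(n_L\prod_la_l\Big)^{1/2}\max_jr_j,\qquad a=\max(a_1,\dots,a_L,n_L).$$
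Since $\sum_j\pi_j\le n_L\prod_la_l$, the bound (6) removes the factor $\sqrt{L\log(2a)}$ and also replaces the largest $r_j^2$ by an average.
- For filters that do not overlap, (7) gives $R_m^*\le2^{3/2}K/\sqrt m$, the rate of a linear classifier of norm $K$. When such filters tile the input, the worst case of the preceding bound is larger by a factor of order at least $\sqrt{LN}$.
- A fully connected layer has a single output position and reads each position below it once, so it contributes a factor of 1 to (7).

## 3 GAIN BASED BOUND

We now turn to the true size of the ERC when the weights are shared. The relevant quantity is the *gain* of the architecture,

$$\Lambda=\sup\{|g(\mathbf x)|:\ g\in\mathcal G^C_{L,1},\ \|\mathbf x\|_2\le1\}.$$

**Theorem 3.** *Every general architecture satisfies $\Lambda^2\le\Pi$ and*

$$\frac{K\Lambda}{\sqrt{2m}}\le R^*_m(\mathcal G^C_{L,K})\le\sqrt2\Big(3+\sqrt{\log(\Pi/\Lambda^2)}\Big)\frac{K\Lambda}{\sqrt m}. \tag{8}$$

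**Theorem 4.** *Consider a standard architecture with $s_l\le a_l$ for all $l$, and let $D$ be the number of layers in which $s_l$ does not divide $a_l$. Then*

$$\frac{K\Lambda}{\sqrt{2m}}\le R^*_m(\mathcal G^C_{L,K})\le7\sqrt{1+D}\,\frac{K\Lambda}{\sqrt m}. \tag{9}$$

*If $D=0$, then*

$$\frac{K\Omega}{3\sqrt m}\le R^*_m(\mathcal G^C_{L,K})\le\frac{8K\Omega}{\sqrt m},\qquad
\Omega=\Big(\prod_{l=1}^L\frac{a_l}{s_l}\Big)^{1/2}\Big(1+\frac1{n_L^2}\sum_{l=1}^L\frac{a_l^2-s_l^2}{(s_l\cdots s_L)^2}\Big)^{-1/4}. \tag{10}$$

We close with some consequences and limitations:

- The second factor of $\Omega$ is a boundary effect. It lies in $[2^{-1/4},1]$ whenever $n_L^2\ge\sum_l(a_l/s_l)^2$. Sokolić et al. (2016) argued for small filters from an upper bound. The two-sided estimate (10) confirms this at fixed stride and norm, and shows that the quantity to keep small is $a_l/s_l$.
- After the input coordinates are normalized, the path variation argument of Barron & Klusowski (2019) gives a bound of order $K\Lambda\sqrt{(L+\log N)/m}$; see also Theisen et al. (2019). In (9), $L+\log N$ is replaced by $1+D$. Layers of stride one never contribute to $D$.
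- For general architectures, the logarithm in (8) cannot be removed (Appendix D).
- We do not know whether the factor $\sqrt{1+D}$ in (9) is needed. Our results do not cover max-pooling.

## APPENDIX

Besides the inequalities of Chebyshev and Hoeffding, we use four published facts.

- **(F1)** If $\varphi$ is nondecreasing and $\psi$ is nonincreasing in each coordinate of a vector of independent random signs, then $\mathbb E[\varphi\psi]\le\mathbb E\varphi\,\mathbb E\psi$ (Harris, 1960).
- **(F2)** For every $\mathbf z\in\mathbb R^m$, $\mathbb P(|\langle\xi,\mathbf z\rangle|\le\|\mathbf z\|_2)\ge\frac12$ (Keller & Klein, 2022). By symmetry, $\mathbb P(\langle\xi,\mathbf z\rangle>\|\mathbf z\|_2)\le\frac14$.
- **(F3)** $\mathbb E|\sum_{i=1}^m\xi_i|\ge\sqrt{m/2}$ (Szarek, 1976).
- **(F4)** Let $X_1,\dots,X_n$ be independent and centred, with total variance $\sigma^2>0$. The distribution functions of $\sum_iX_i$ and of $\mathcal N(0,\sigma^2)$ differ by at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$. This is the Berry–Esseen inequality; see Shevtsova (2010) for the constant.

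The proof has two parts. Appendix A defines a complexity measure that is subadditive over taps and loses nothing under a ReLU, a change of sign or a mixture of channels. Appendix B turns the norm constraint into a price that adds over taps. The complexity of the network is then at most a sum of one term per path.

### A A COMPLEXITY MEASURE THAT LAYERS DO NOT INCREASE

For $\mathbf z\in\mathbb R^m$, write $\mathbf z^+=[\mathbf z]_+$, $\mathbf z^-=[-\mathbf z]_+$ and

$$\|\mathbf z\|_\pm=\|\mathbf z^+\|_2+\|\mathbf z^-\|_2\le\sqrt2\,\|\mathbf z\|_2.$$

The two terms are the distances from $\mathbf z$ to two opposite convex cones, so $\|\cdot\|_\pm$ is a norm.

We consider sets $\mathcal A\subseteq\mathbb R^m\times\mathbb R$ of pairs $(\mathbf z,u)$, and call $u$ the *price* of $\mathbf z$. A *certificate* for $\mathcal A$ is a pair of functions $G,H:\{\pm1\}^m\to\mathbb R$ such that $G$ is nondecreasing in each coordinate, $H(-\xi)=H(\xi)$, $G\le H$, and

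$$\langle\xi,\mathbf z\rangle+\|\mathbf z\|_\pm-u\le H(\xi)\qquad\text{for all }\xi\text{ and all }(\mathbf z,u)\in\mathcal A. \tag{11}$$

Let $\omega(\mathcal A)$ be the infimum of $\mathbb E[2H-G]$ over all certificates, and set

$$\operatorname{hull}\mathcal A=\operatorname{conv}\{(\pm\mathbf z,u):(\mathbf z,u)\in\mathcal A\},\qquad\mathcal A^+=\{(\mathbf z^+,u):(\mathbf z,u)\in\mathcal A\}.$$

Sums of sets are Minkowski sums.

**Lemma 1.** *For nonempty sets $\mathcal A$ and $\mathcal B$:*

1. $\mathbb E\sup_{(\mathbf z,u)\in\mathcal A}\big(|\langle\xi,\mathbf z\rangle|-u\big)\le\omega(\mathcal A)$;
2. $\omega(\operatorname{hull}\mathcal A)\le\omega(\mathcal A)$;
3. $\omega(\mathcal A+\mathcal B)\le\omega(\mathcal A)+\omega(\mathcal B)$;
4. $\omega(\mathcal A\cup\mathcal A^+)\le\omega(\mathcal A)$.

*Proof.* Let $(G,H)$ be a certificate for $\mathcal A$. Since $H$ is even, (11) also holds with $-\mathbf z$ in place of $\mathbf z$. Together with $H\le2H-G$, this gives part 1. Together with the convexity of the left-hand side of (11) in $(\mathbf z,u)$, it gives part 2. By the triangle inequality, the sum of certificates for $\mathcal A$ and $\mathcal B$ is a certificate for $\mathcal A+\mathcal B$, which gives part 3.

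For part 4, define

$$F(\xi)=\max\Big\{G(\xi),\ \sup_{(\mathbf z,u)\in\mathcal A}\big(\langle\xi,\mathbf z^+\rangle+\|\mathbf z^+\|_2-u\big)\Big\}.$$

This function is nondecreasing. It is also finite: $\langle\xi,\mathbf z^+\rangle\le\max_{\xi'}\langle\xi',\mathbf z\rangle$, so $F\le\max H$ by (11). We claim that

$$\mathbb E[F-H]_+\le\tfrac14\,\mathbb E[F-G]. \tag{12}$$

Since the cube is finite, $F$ is a pointwise limit of the functions obtained from finite subsets of $\mathcal A$. It therefore suffices to prove (12) for $\mathcal A=\{(\mathbf z_\kappa,u_\kappa)\}_{\kappa=1}^n$.

Put $h_\kappa(\xi)=\langle\xi,\mathbf z_\kappa^+\rangle+\|\mathbf z_\kappa^+\|_2-u_\kappa$. Let $E_\kappa$ be the event that $\kappa$ is the smallest index maximizing $h_\kappa(\xi)$, and define

$$\Delta_\kappa=[h_\kappa-G]_+\mathbb 1_{E_\kappa},\qquad B_\kappa=\{\xi:\langle\xi,\mathbf z_\kappa^-\rangle>\|\mathbf z_\kappa^-\|_2\}.$$

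The events $E_\kappa$ partition the cube, and $F-G=\sum_\kappa\Delta_\kappa$. Outside $B_\kappa$, the identity $\mathbf z_\kappa^+=\mathbf z_\kappa+\mathbf z_\kappa^-$ and (11) give

$$h_\kappa(\xi)\le\langle\xi,\mathbf z_\kappa\rangle+\|\mathbf z_\kappa^-\|_2+\|\mathbf z_\kappa^+\|_2-u_\kappa\le H(\xi).$$

Since $G\le H$, we have $F\le H$ on $E_\kappa\setminus B_\kappa$, and $[F-H]_+\le F-G$ everywhere. Hence

$$[F-H]_+\le\sum_\kappa\Delta_\kappa\mathbb 1_{B_\kappa}. \tag{13}$$

Fix $\kappa$ and let $I$ be the support of $\mathbf z_\kappa^-$. The function $h_\kappa$ does not depend on the coordinates $\xi_I$, while $G$ and all the other $h_{\kappa'}$ are nondecreasing in them. So $[h_\kappa-G]_+$ and $\mathbb 1_{E_\kappa}$ are nonnegative and nonincreasing in $\xi_I$, and the same holds for their product $\Delta_\kappa$. The indicator $\mathbb 1_{B_\kappa}$ depends only on $\xi_I$ and is nondecreasing. We condition on the coordinates outside $I$, apply (F1), and then apply (F2):

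$$\mathbb E[\Delta_\kappa\mathbb 1_{B_\kappa}]\le\mathbb P(B_\kappa)\,\mathbb E\Delta_\kappa\le\tfrac14\,\mathbb E\Delta_\kappa.$$

Summing over $\kappa$ in (13) proves (12).

Now let $H'(\xi)=\max\{H(\xi),F(\xi),F(-\xi)\}$. Since $\|\mathbf z^+\|_\pm=\|\mathbf z^+\|_2$, the pair $(F,H')$ is a certificate for $\mathcal A\cup\mathcal A^+$. As $H$ is even,

$$H'(\xi)-H(\xi)\le[F-H]_+(\xi)+[F-H]_+(-\xi).$$

By (12), $\mathbb E[H'-H]\le\frac12\mathbb E[F-G]$. This rearranges to $\mathbb E[2H'-F]\le\mathbb E[2H-G]$. ∎

### B PROOFS OF THEOREMS 2 AND 3

Let $\bar g$ and $\bar f^l$ denote the network obtained from $g$ by taking absolute values of all weights. Both classes (3) and (5) are closed under $g\mapsto\bar g$. Put $\rho(\mathbf x)=(\sum_j\pi_jx_j^2)^{1/2}$.

**Lemma 2.** *Every $g\in\mathcal G^{LC}_{L,K}$ satisfies $|g(\mathbf x)|\le K\rho(\mathbf x)$. Moreover, for every nonempty $\mathcal G\subseteq\mathcal G^{LC}_{L,K}$ and every $\tau\ge0$,*

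$$m\hat R_m(\mathcal G)\le(\sqrt2+\tau)\sup_{g\in\mathcal G}\bar g(\mathbf r)+\sqrt{2\varepsilon_\tau}\,K\rho(\mathbf r),\qquad\varepsilon_\tau=\min\{1,4e^{-\tau^2/2}\}. \tag{14}$$

*Proof.* We treat the output as layer $L+1$. It has one position, one channel, one tap for each element of $P_L$, kernel $\mathbf v$ and no ReLU. When $l$ and $p$ are fixed, we abbreviate $q_t=q_l(p,t)$.

*Step 1: the size of a unit.* Given a network, set $\nu_0(j,1)=1$ and

$$\nu_l(p,c)=\Big(\sum_tb_t^2\Big)^{1/2},\qquad b_t=\sum_{c'}|\mathbf K_{l,p}(t,c',c)|\,\nu_{l-1}(q_t,c').$$

The Cauchy–Schwarz inequality over $c'$ gives

$$\sum_c\nu_l(p,c)^2\le\|\mathbf K_{l,p}\|_F^2\,\max_q\sum_{c'}\nu_{l-1}(q,c')^2.$$

Hence the output unit has $\nu_{L+1}\le K$.

Next set $\rho_{0,j}(\mathbf x)=|x_j|$ and $\rho_{l,p}=(\sum_t\rho_{l-1,q_t}^2)^{1/2}$, so that $\rho_{L+1}=\rho$. Induction and the Cauchy–Schwarz inequality over $t$ give

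$$|f^l(\mathbf x)_{p,c}|\le\sum_tb_t\,\rho_{l-1,q_t}(\mathbf x)\le\nu_l(p,c)\,\rho_{l,p}(\mathbf x).$$

This proves the first assertion. The same estimate holds for $\bar f^l$, so a unit with $\nu_l(p,c)=0$ vanishes identically in both networks.

*Step 2: one set for each position.* Fix $\beta>0$ and put $T=\sqrt2+\tau$. Let $\mathbf x^j=(x_{ij})_{i\le m}$, which has norm $r_j$. Define

$$\mathcal A_{0,j}=\operatorname{hull}\{(\alpha\mathbf x^j,\ \beta\alpha^2+T\alpha r_j):\alpha\ge0\},$$

$$\mathcal B_{l,p}=\sum_t\mathcal A_{l-1,q_t},\qquad\mathcal A_{l,p}=\operatorname{hull}(\mathcal B_{l,p}\cup\mathcal B_{l,p}^+),\qquad 1\le l\le L+1.$$

An empty sum is $\{(\mathbf 0,0)\}$. These sets do not depend on the weights, and each contains $(\mathbf 0,0)$.

For $\alpha\ge0$,

$$\langle\xi,\alpha\mathbf x^j\rangle+\|\alpha\mathbf x^j\|_\pm-\beta\alpha^2-T\alpha r_j\le\alpha\big(|\langle\xi,\mathbf x^j\rangle|-\tau r_j\big)-\beta\alpha^2\le\frac{\big[|\langle\xi,\mathbf x^j\rangle|-\tau r_j\big]_+^2}{4\beta}=:H_j(\xi).$$

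So $(0,H_j)$ is a certificate for $\mathcal A_{0,j}$. The numerator of $H_j$ has mean at most $\mathbb E\langle\xi,\mathbf x^j\rangle^2=r_j^2$. By Hoeffding's inequality, its mean is also at most

$$r_j^2\int_0^\infty4y\,e^{-(\tau+y)^2/2}\,dy\le4e^{-\tau^2/2}r_j^2.$$

Thus $\omega(\mathcal A_{0,j})\le\varepsilon_\tau r_j^2/(2\beta)$. Parts 2–4 of Lemma 1 give $\omega(\mathcal A_{l,p})\le\sum_t\omega(\mathcal A_{l-1,q_t})$. Unrolling this recursion yields one term per path:

$$\omega(\mathcal A_{L+1})\le\sum_j\pi_j\,\omega(\mathcal A_{0,j})\le\frac{\varepsilon_\tau\rho(\mathbf r)^2}{2\beta}. \tag{15}$$

*Step 3: every unit lies in the set of its position.* Let $\mathbf f^l_{p,c}=(f^l(\mathbf x_i)_{p,c})_{i\le m}$. We claim that, for all $\alpha\ge0$,

$$\Phi_{l,p,c}(\alpha):=\Big(\alpha\mathbf f^l_{p,c},\ \ \beta\alpha^2\nu_l(p,c)^2+T\alpha\bar f^l(\mathbf r)_{p,c}\Big)\in\mathcal A_{l,p}. \tag{16}$$

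For $l=0$ this holds by definition. For the inductive step we rescale the weights into convex combinations, as in Neyshabur et al. (2015) and Barron & Klusowski (2019), but separately for each tap.

Fix $t$ with $b_t>0$. For every $c'$ with $\nu_{l-1}(q_t,c')>0$, put

$$\lambda_{c'}=\frac{|\mathbf K_{l,p}(t,c',c)|\,\nu_{l-1}(q_t,c')}{b_t},\qquad\alpha_{c'}=\frac{\alpha b_t}{\nu_{l-1}(q_t,c')}.$$

The $\lambda_{c'}$ sum to one, and the omitted channels vanish by Step 1. Multiply the first component of $\Phi_{l-1,q_t,c'}(\alpha_{c'})$ by $-1$ whenever $\mathbf K_{l,p}(t,c',c)<0$, and average with the weights $\lambda_{c'}$. Since $\mathcal A_{l-1,q_t}$ equals its hull, it contains the result, which is

$$\Big(\alpha\sum_{c'}\mathbf K_{l,p}(t,c',c)\,\mathbf f^{l-1}_{q_t,c'},\ \ \beta\alpha^2b_t^2+T\alpha\sum_{c'}|\mathbf K_{l,p}(t,c',c)|\,\bar f^{l-1}(\mathbf r)_{q_t,c'}\Big).$$

If $b_t=0$, this pair is $(\mathbf 0,0)$, which also lies in $\mathcal A_{l-1,q_t}$.

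Summing over $t$ gives an element of $\mathcal B_{l,p}$ whose first component is $\alpha$ times the pre-activation of the unit. Its price is the one in (16), because every ReLU of $\bar g$ acts as the identity at the input $\mathbf r\ge0$. Therefore $\Phi_{l,p,c}(\alpha)$ lies in $\mathcal B_{l,p}^+$ if $l\le L$, and in $\mathcal B_{l,p}$ if $l=L+1$. This proves (16).

*Step 4: conclusion.* Take $l=L+1$ and $\alpha=1$ in (16). For every $g\in\mathcal G$, the vector $(g(\mathbf x_i))_{i\le m}$ occurs in $\mathcal A_{L+1}$ with a price of at most $\beta K^2+T\bar g(\mathbf r)$. Part 1 of Lemma 1 and (15) give

$$m\hat R_m(\mathcal G)\le T\sup_{g\in\mathcal G}\bar g(\mathbf r)+\beta K^2+\frac{\varepsilon_\tau\rho(\mathbf r)^2}{2\beta}.$$

Taking the infimum over $\beta>0$ gives (14). ∎

**Proof of Theorem 2.** Taking $\tau=0$ in (14) and using $\bar g(\mathbf r)\le K\rho(\mathbf r)$ gives (6).

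In a standard architecture, for each $q$ the equation $s_lp+t=q$ has at most $\lceil a_l/s_l\rceil$ solutions $(p,t)$ with $0\le t<a_l$. Hence $\Pi\le\prod_l\lceil a_l/s_l\rceil$. Since $\sum_jr_j^2=\sum_i\|\mathbf x_i\|_2^2$, (7) follows.

For the converse, we may assume $\rho(\mathbf r)>0$. Take $\mathbf x_i=\mathbf r/\sqrt m$ for all $i$. Use only the first channel of each layer, with weights

$$\mathbf K_{l,p}(t,1,1)=\frac{\rho_{l-1,q_t}(\mathbf r)}{\rho_{l,p}(\mathbf r)},\qquad1\le l\le L+1,$$

where $0/0=0$. These kernels have norm at most one, $\|\mathbf v\|_2=1$, and $f^l(\mathbf r)_{p,1}=\rho_{l,p}(\mathbf r)$ by induction. Multiplying the first layer by $K$ gives $g\in\mathcal G^{LC}_{L,K}$ with $g(\mathbf x_i)=K\rho(\mathbf r)/\sqrt m$. By (F3), $\hat R_m(\mathcal G^{LC}_{L,K})\ge K\rho(\mathbf r)/(\sqrt2\,m)$. ∎

**Proof of Theorem 3.** The first assertion of Lemma 2 gives $\Lambda^2\le\Pi$, and placing unit weights on the taps of one path gives $\Lambda\ge1$. For the lower bound in (8), take all samples equal to one point of the unit ball, apply (F3), and take the supremum over that point.

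For samples in the unit ball, $\|\mathbf r\|_2\le\sqrt m$. Hence $\rho(\mathbf r)\le\sqrt{\Pi m}$, and by homogeneity $\bar g(\mathbf r)\le K\Lambda\sqrt m$ for all $g\in\mathcal G^C_{L,K}$. Choose $\tau=\sqrt{2\log(\Pi/\Lambda^2)}$, so that $\varepsilon_\tau\le4\Lambda^2/\Pi$. Then (14) gives $m\hat R_m(\mathcal G^C_{L,K})\le(3\sqrt2+\tau)K\Lambda\sqrt m$. ∎

### C PROOF OF THEOREM 4

Let $S_l=s_1\cdots s_l$ and $S_0=1$. There are $\Gamma=n_L\prod_la_l$ paths, and the path $(p,t_L,\dots,t_1)$ ends at $S_Lp+\sum_lS_{l-1}t_l$. Let $J$ be the endpoint of a uniformly random path, so that $\pi_j=\Gamma\,\mathbb P(J=j)$.

Consider the network with one active channel, constant filters $a_l^{-1/2}$ and constant output weights $n_L^{-1/2}$. On inputs $\mathbf x\ge0$ it computes $\Gamma^{-1/2}\sum_j\pi_jx_j$. Taking $\mathbf x$ proportional to $(\pi_j)$ shows that

$$\Lambda^2\ge\Gamma\sum_j\mathbb P(J=j)^2,\qquad\text{while}\qquad\Pi=\Gamma\max_j\mathbb P(J=j). \tag{17}$$

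**The case $D=0$.** Put $o_l=a_l/s_l$, and write $t_l=\phi_l+s_ld_l$ with $0\le\phi_l<s_l$ and $0\le d_l<o_l$. Then

$$J=U+\sum_lS_ld_l,\qquad U=S_Lp+\sum_lS_{l-1}\phi_l.$$

The variables $U,d_1,\dots,d_L$ are independent, each $d_l$ is uniform on $\{0,\dots,o_l-1\}$, and $U$ is uniform on $\{0,\dots,n_LS_L-1\}$. Define $\ell\ge1$ by

$$\ell^2=(n_LS_L)^2+\sum_lS_l^2(o_l^2-1).$$

Then $\operatorname{Var}J=(\ell^2-1)/12$ and $\Omega^2=\Gamma/\ell$.

By Chebyshev's inequality, $|J-\mathbb EJ|\le\ell/2$ with probability at least $2/3$. This interval contains at most $\ell+1\le2\ell$ integers, so the Cauchy–Schwarz inequality gives

$$\sum_j\mathbb P(J=j)^2\ge\frac{2}{9\ell}. \tag{18}$$

To bound the largest probability, let $\lambda=\max\{n_LS_L,S_1o_1,\dots,S_Lo_L\}$. If $\lambda=n_LS_L$, put $Y=U$. Otherwise put $Y=U+S_ld_l$, for one $l$ with $\lambda=S_lo_l$. In both cases $0\le Y<2\lambda$ and $\mathbb P(Y=y)\le1/\lambda$ for all $y$. In the second case this holds because $S_l$ divides $n_LS_L$, so that

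$$\mathbb P(Y=y)\le\frac1{o_l}\,\mathbb P(U\equiv y\bmod S_l)=\frac1{o_lS_l}.$$

The remainder $Z=J-Y$ is independent of $Y$. It is a sum of independent variables, each within $\lambda/2$ of its mean, and its variance $\sigma^2$ satisfies $\ell^2\le2\lambda^2+12\sigma^2$. We have

$$\mathbb P(J=j)\le\frac1\lambda\,\mathbb P(j-2\lambda<Z\le j).$$

If $\sigma>0$, then (F4) bounds the last probability by $2\lambda/(\sqrt{2\pi}\,\sigma)+\lambda/\sigma\le2\lambda/\sigma$. Hence $\lambda\,\mathbb P(J=j)\le1$ and $\sigma\,\mathbb P(J=j)\le2$, and so

$$\ell\,\mathbb P(J=j)\le\sqrt{2+48}\le8. \tag{19}$$

Combining (17)–(19),

$$\Lambda^2\ge\tfrac29\Omega^2,\qquad\Pi\le8\Omega^2\le36\Lambda^2. \tag{20}$$

The lower bound in (10) now follows from (8). The upper bound follows from (6), which gives $R^*_m\le2^{3/2}K\sqrt{\Pi/m}$.

**The general case.** Put $a_l'=s_l\lfloor a_l/s_l\rfloor$. Since $s_l\le a_l$, we have $a_l'\ge a_l/2$. Let $\pi'_j$, $\Pi'$ and $\Lambda'$ refer to the network that keeps the same positions but only the taps $t<a_l'$. The proof of (20) used only $n_L$, the strides and the ranges of the taps, so it gives $\Pi'\le36\Lambda'^2$. Padding the filters with zeros shows that $\Lambda'\le\Lambda$.

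Every tap can be written as $t_l=t_l'+\epsilon_la_l'$, with $0\le t_l'<a_l'$ and $\epsilon_l\in\{0,1\}$, and $\epsilon_l=0$ whenever $s_l$ divides $a_l$. For each of the $2^D$ possible vectors $\epsilon$, the paths ending at $j$ inject into the truncated paths ending at $j-\sum_l\epsilon_la_l'S_{l-1}$. Therefore

$$\Pi\le2^D\Pi'\le36\cdot2^D\Lambda^2.$$

Finally, $\sqrt2\big(3+\sqrt{\log36+D\log2}\big)\le7\sqrt{1+D}$, so (8) gives (9). ∎

### D THE LOGARITHM IN THEOREM 3 IS NECESSARY

Let $Q=\{0,1\}^m$, with addition modulo 2. Take $K=1$, $L=2$, one channel per layer, $P_0=P_2=Q$ and $P_1=Q\times Q$. The second layer has taps $t\in Q$, with $q_2(p,t)=(p,t)$. The first layer has taps $(t',b)\in Q\times\{0,1\}$, with $q_1((p,t),(t',b))=p+bt$ if $t'=t$, and $q_1$ undefined otherwise.

Here $\Pi=2^{m+1}$. For $\|\mathbf x\|_2\le1$, two applications of the Cauchy–Schwarz inequality give

$$|g(\mathbf x)|\le\sum_{t,b}|\mathbf K_2(t)|\,|\mathbf K_1(t,b)|\sum_p|v_p|\,|x_{p+bt}|\le\sqrt2.$$

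Constant positive weights and inputs attain this value. So $\Lambda=\sqrt2$ and $\Pi/\Lambda^2=2^m$.

Take $x_{ip}=2^{-m/2}(-1)^{p_i}$ and $v_p=2^{-m/2}$. For $t\in Q$, let $\mathbf K_2$ be the indicator of tap $t$, and let $\mathbf K_1(t,b)=(-1)^b/\sqrt2$ with all other entries zero. This network gives $g(\mathbf x_i)=t_i/\sqrt2$. Choosing $t_i=1$ exactly when $\xi_i=1$ shows that

$$\hat R_m(\mathcal G^C_{2,1})\ge2^{-3/2}\ge\frac14\sqrt{\log(\Pi/\Lambda^2)}\,\frac{\Lambda}{\sqrt m}.$$

Thus the upper bound in (8) is attained, up to a universal constant, with $\Pi/\Lambda^2$ arbitrarily large.
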